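\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A kernel-based multi-scale algorithm with linear work and doubly logarithmic depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of the kernel-based multi-scale method for compactly supported Sobolev kernels on a bounded Lipschitz domain. The data lie on $L$ quasi-uniform, geometrically refined point sets with $N$ points in total. We compute all coefficients of the approximation, up to any fixed fraction of its standard error bound, with $\cO(N)$ operations in real arithmetic, setup included. With concurrent reads, the setup has parallel depth $\cO((\log\log N)^2)$ and each solve has depth $\cO(\log\log N)$. On cell-centred grids with a non-diagonal kernel matrix, every circuit with binary gates that computes the coefficients with an error geometric in $L$ needs depth of the latter order. We also reduce the thresholding radius in the monolithic method of Lot and Rieger from order $L^2$ to order $L$. On these grids, order $L$ is necessary for the $C^2$ Wendland function in two and three dimensions.
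\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a continuous function $f$ on a bounded domain $\Omega\subset\R^d$ is to be recovered from its values at scattered points. Interpolation with a compactly supported radial basis function then faces a conflict. A fixed support gives convergence but dense, ill-conditioned matrices. A support proportional to the mesh size gives good matrices but in general no convergence.

The multi-scale method of Floater and Iske \cite{FI} resolves this conflict. It uses $L$ point sets of increasing density, and on each of them a suitably narrow kernel interpolates the error left by the coarser ones. Convergence was proved in \cite{W10} for bounded domains and in \cite{LSW} for spheres. Two obstacles to efficiency remain. The $L\sim\log N$ levels are treated one after another. Moreover, every coarse level is evaluated at every fine point, which alone takes of the order of $N\log N$ operations.

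Lot and Rieger \cite{LR} addressed the first obstacle. They collect all levels in one block triangular system, express it through Lagrange functions, and drop the entries at distances beyond $T$ separation distances. For $T$ of order $L^2$ they show that the convergence rate is retained \cite[Corollary 24]{LR}. Their solver makes $L$ Jacobi sweeps, at a stated cost of $\cO(L^dN\log^dN)=\cO(N\log^{2d}N)$, followed by conjugate gradient iterations \cite[Theorem 27]{LR}.

Several other works concern the cost of the method. For Mat\'ern kernels, samplet compression gives $\cO(N\log^2N)$ operations \cite{AKMW}; that paper also contains a perturbation analysis of the scaled block system. Nodal representations with exponentially decaying basis functions are derived in \cite{GKW}. Adaptive variants, which omit points and so change the approximation, are analysed in \cite{LR26,K26}. Linear complexity is obtained in \cite{HR} for a different problem, namely single-kernel interpolation compressed by interpolets. To our knowledge, neither linear work nor a parallel depth of smaller order than $L$ has been established for the multi-scale approximation.

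We obtain both with one algorithm. For compactly supported Sobolev kernels and quasi-uniform, geometrically refined point sets, Theorem \ref{thm:main} and Corollary \ref{cor:main} give the standard error bound, multiplied by $1+\varepsilon$ for any fixed $\varepsilon>0$, with $\cO(N)$ operations. The parallel depth is $\cO((\log\log N)^2)$ for the setup and $\cO(\log\log N)$ for each right-hand side. The sets need not be nested. The comparison with the exact method needs no smallness condition on the refinement factor.

For the thresholded system itself, Theorem \ref{thm:threshold} shows that $T=\cO(L)$ suffices. Theorems \ref{thm:lowdepth} and \ref{thm:lowT} show, for a family of grids and under mild conditions on the kernel, that neither the depth of the solve nor this radius can be of smaller order. All costs refer to exact real arithmetic with concurrent reads. Our constants may be large, and we report no numerical experiments.

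The algorithm combines several classical ideas. Spending more iterations on coarser levels is the principle of cascadic multigrid \cite{BD}. Evaluating smooth kernel sums by interpolation from coarser grids goes back to \cite{BL}; see \cite{LW} for radial basis functions. Summing a Neumann series by repeated squaring is standard in parallel linear algebra \cite{PR}, as is the use of a fast but wasteful method on a reduced problem \cite{J}. Two observations make these ideas work here. First, the Richardson iteration for the whole block system contracts in a weighted norm, and the powers of its iteration matrix stay sparse. Second, the kernel has more Sobolev smoothness than its native space, and this surplus pays for the interpolation of coarse levels.

Section \ref{sec:notation} fixes the setting. Section \ref{sec:matrix} contains the stability analysis of the block system, which is applied to thresholding in Section \ref{sec:threshold}. Section \ref{sec:alg} presents the algorithm with its error and cost, and Section \ref{sec:lower} proves the lower bounds.

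\section{Notation and basic setting}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm and $B_r(x)$ for the open ball.

\begin{assumption}\label{ass:kernel}
The function $\Phi:\R^d\to\R$ is continuous, radial and supported in the closed unit ball. For some $\tau>d/2$ and $c_\Phi,C_\Phi>0$,
\[
c_\Phi(1+|\omega|^2)^{-\tau}\le\widehat\Phi(\omega)\le C_\Phi(1+|\omega|^2)^{-\tau},\qquad\omega\in\R^d.
\]
\end{assumption}

For a finite set $X_\ell\subset\Omega$ with $N(\ell)\ge2$ points, the fill distance and the separation distance are
\[
h_\ell=\sup_{x\in\Omega}\min_{y\in X_\ell}|x-y|,\qquad
q_\ell=\tfrac12\min\{|x-y|:x,y\in X_\ell,\ x\ne y\}.
\]

\begin{assumption}\label{ass:points}
The domain $\Omega$ is bounded and Lipschitz. There are $\mu\in(0,1)$, $c_h\in(0,1]$, $c_q\ge1$ and $\nu>0$ such that the sets $X_1,X_2,\ldots\subset\Omega$ and the support radii $\delta_\ell$ satisfy
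\[
c_h\mu h_\ell\le h_{\ell+1}\le\mu h_\ell,\qquad q_\ell\le h_\ell\le c_qq_\ell,\qquad\delta_\ell=\nu h_\ell.
\]
\end{assumption}

Both assumptions are in force throughout. We use $L$ levels and put $N=\sum_{\ell=1}^LN(\ell)$ and $h_0=h_1/\mu$. We also fix an exponent
\begin{equation}\label{eq:kappa}
0\le\kappa<2\tau-d/2.
\end{equation}
The choice $\kappa=\tau$ is always allowed, since $\tau>d/2$. Constants $c,C>0$, and those hidden in $\cO(\cdot)$, may depend on $\Omega,\Phi,\mu,c_h,c_q,\nu,\kappa$. They do not depend on the levels, the data or the tolerance.

Comparing volumes gives
\begin{equation}\label{eq:count}
\#\{y\in X_\ell:|x-y|\le r\}\le(1+r/q_\ell)^d
\end{equation}
and $ch_\ell^{-d}\le N(\ell)\le Ch_\ell^{-d}$. Hence
\begin{equation}\label{eq:geom}
N(L-t)\le C\mu^{dt}N\quad(0\le t<L),\qquad L\le C\log N.
\end{equation}

Let $\Phi_\ell=\Phi(\cdot/\delta_\ell)$. The customary factor $\delta_\ell^{-d}$ only rescales coefficients, so we omit it. For $v\in\R^{X_\ell}$ put
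\[
S_\ell v=\sum_{y\in X_\ell}v_y\Phi_\ell(\cdot-y),\qquad\|v\|_{X_\ell}=h_\ell^{d/2}|v|.
\]
For a function $g$, the symbol $\|g\|_{X_\ell}$ refers to $g|_{X_\ell}$.

Given $f\in C(\overline\Omega)$, the multi-scale method starts from $f_0=0$. It sets $f_\ell=f_{\ell-1}+s_\ell$, where $s_\ell=S_\ell\alpha^{(\ell)}$ interpolates $f-f_{\ell-1}$ on $X_\ell$. The following error bound is \cite[Theorem 1]{W10}, with the constants enlarged to be at least one.

\begin{theorem}\label{thm:W}
Fix $\gamma>0$. Let $h_1$ be sufficiently small and $\gamma/\mu\le\nu\le1/h_1$. There are $C_1=C_1(\gamma)\ge1$ and $C_2\ge1$ such that
\[
\|f-f_\ell\|_{L_2(\Omega)}\le C_2(C_1\mu^\tau)^\ell\|f\|_{H^\tau(\Omega)},\qquad\ell\ge0,\quad f\in H^\tau(\Omega).
\]
\end{theorem}

We shall measure algebraic errors against the quantity
\[
\cE(f)=\max_{0\le\ell\le L}(h_L/h_\ell)^\kappa\,\|f-f_\ell\|_{L_2(\Omega)}.
\]
In the situation of Theorem \ref{thm:W} and with $\kappa=\tau$, the inequality $(h_L/h_\ell)^\tau\le(C_1\mu^\tau)^{L-\ell}$ gives
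\begin{equation}\label{eq:EW}
\cE(f)\le C_2(C_1\mu^\tau)^L\|f\|_{H^\tau(\Omega)}.
\end{equation}
Likewise, if the exact method converges like $h_\ell^\kappa$ for a particular $f$, then $\cE(f)=\cO(h_L^\kappa)$.

\section{Matrix formulation}\label{sec:matrix}

Let $B_{k\ell}=(\Phi_\ell(x-y))_{x\in X_k,\,y\in X_\ell}$ and $A_\ell=B_{\ell\ell}$. With $\bff^{(k)}=f|_{X_k}$, the coefficients solve the block lower triangular system
\begin{equation}\label{eq:system}
\bT\alpha=\bff,\qquad(\bT\alpha)^{(k)}=\sum_{\ell\le k}B_{k\ell}\alpha^{(\ell)},\quad1\le k\le L.
\end{equation}
There are level-independent constants $0<\lambda_-<\lambda_+$ with
\begin{equation}\label{eq:spec}
\operatorname{spec}(A_\ell)\subset[\lambda_-,\lambda_+];
\end{equation}
see \cite{W10} or \cite[Lemma 7]{LR}. The upper bound follows from \eqref{eq:count}, and the lower bound is \cite[Theorem 12.3]{W05} applied to $X_\ell/\delta_\ell$.

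We use Schur's test repeatedly: the spectral norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum.

\begin{lemma}\label{lem:level}
Let $v\in\R^{X_\ell}$, $k>\ell$ and $0\le\sigma<2\tau-d/2$. Then
\begin{align}
\|B_{k\ell}v\|_{X_k}&\le C_B\|v\|_{X_\ell},\label{eq:B}\\
\int_{\R^d}|\omega|^{2\sigma}|\widehat{S_\ell v}(\omega)|^2\,d\omega&\le C_\sigma h_\ell^{-2\sigma}\|v\|_{X_\ell}^2,\label{eq:bern}\\
c\|v\|_{X_\ell}\le\|S_\ell v\|_{L_2(\Omega)}&\le C\|v\|_{X_\ell},\label{eq:riesz}
\end{align}
with constants independent of $k$, $\ell$ and $v$.
\end{lemma}

\begin{proof}
By \eqref{eq:count}, the absolute row sums of $B_{k\ell}$ are at most $C$ and its absolute column sums are at most $C(h_\ell/h_k)^d$. Schur's test gives \eqref{eq:B}.

Let $t(\omega)=\sum_yv_ye^{-i\omega\cdot y/\delta_\ell}$. For $\xi\in\Z^d$ put $u_y=v_ye^{-i\xi\cdot y/\delta_\ell}$. Since $\widehat\Phi$ is positive and bounded below on the unit cube, Fourier inversion and \eqref{eq:spec} give
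\[
\int_{\xi+[0,1]^d}|t|^2\le C\int_{\R^d}\widehat\Phi(\omega)|t(\omega+\xi)|^2\,d\omega\le Cu^*A_\ell u\le C|v|^2.
\]
The left side of \eqref{eq:bern} therefore equals
\[
\delta_\ell^{d-2\sigma}\int_{\R^d}|\omega|^{2\sigma}\widehat\Phi(\omega)^2|t(\omega)|^2\,d\omega
\le C\delta_\ell^{d-2\sigma}|v|^2\sum_{\xi\in\Z^d}(1+|\xi|)^{2\sigma-4\tau}.
\]
The series converges because $4\tau-2\sigma>d$. This proves \eqref{eq:bern}, and the case $\sigma=0$ gives the upper bound in \eqref{eq:riesz}.

For the lower bound let $\eta\in(0,1)$. The sets $U_x=\Omega\cap B_{\eta q_\ell}(x)$, $x\in X_\ell$, are disjoint. They have volume at least $c(\eta q_\ell)^d$, as $\Omega$ is Lipschitz. Let $\omega_\Phi$ be the modulus of continuity of $\Phi$. For $z\in U_x$,
\[
|(A_\ell v)_x|\le|S_\ell v(z)|+\omega_\Phi(\eta/\nu)\sum_{|y-x|\le\delta_\ell+q_\ell}|v_y|.
\]
We square, average over $U_x$ and sum over $x$. With \eqref{eq:count} and \eqref{eq:spec} this yields
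\[
\lambda_-^2|v|^2\le C(\eta q_\ell)^{-d}\|S_\ell v\|_{L_2(\Omega)}^2+C\omega_\Phi(\eta/\nu)^2|v|^2.
\]
For a sufficiently small fixed $\eta$, the last term is absorbed by the left side.
\end{proof}

Now define
\[
w=1+\frac{2C_B}{\lambda_-},\qquad\rho=1-\frac{\lambda_-}{2\lambda_+},\qquad W=w(c_h\mu)^{-\kappa}.
\]
For a set $J$ of consecutive levels, let $\bT_J$ be the corresponding principal submatrix of $\bT$, and let $G_J=I-\bT_J/\lambda_+$ be its Richardson iteration matrix. For $v=(v^{(\ell)})_{\ell\in J}$ put
\[
\|v\|_w=\sum_{\ell\in J}w^{L-\ell}\|v^{(\ell)}\|_{X_\ell}.
\]
The induced operator norm is denoted in the same way.

\begin{lemma}\label{lem:contract}
For every such $J$, we have $\|G_J\|_w\le\rho$, $\|\bT_J\|_w\le2\lambda_+$ and $\|\bT_J^{-1}\|_w\le2/\lambda_-$.
\end{lemma}

\begin{proof}
By \eqref{eq:spec} and \eqref{eq:B},
\[
\|G_Jv\|_w\le\sum_{\ell\in J}w^{L-\ell}\|v^{(\ell)}\|_{X_\ell}
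\Bigl(1-\frac{\lambda_-}{\lambda_+}+\frac{C_B}{\lambda_+}\sum_{i\ge1}w^{-i}\Bigr)=\rho\|v\|_w.
\]
The other two bounds follow from $\bT_J=\lambda_+(I-G_J)$ and the Neumann series.
\end{proof}

The size of a full coefficient vector will be measured by
\[
E(v)=\max_{1\le\ell\le L}(h_L/h_\ell)^\kappa\|v^{(\ell)}\|_{X_\ell}.
\]
Clearly $E(v)\le\|v\|_w$. Conversely, $h_\ell/h_L\le(c_h\mu)^{-(L-\ell)}$ implies, for every integer $n\ge1$,
\begin{equation}\label{eq:top}
\sum_{\ell:\,L-\ell<n}w^{L-\ell}\|v^{(\ell)}\|_{X_\ell}\le\sum_{t=0}^{n-1}W^tE(v)\le(2W)^nE(v).
\end{equation}

For any approximate solution $\tilde\alpha$ of \eqref{eq:system} we write $\tilde s_\ell=S_\ell\tilde\alpha^{(\ell)}$ and $\tilde f_L=\sum_\ell\tilde s_\ell$. The next lemma reduces both of our error estimates to a bound on the residual.

\begin{lemma}\label{lem:residual}
There is $c_*>0$ with the following property. If $\varepsilon\in(0,1]$ and $\|\bT\tilde\alpha-\bff\|_w\le c_*\varepsilon E(\tilde\alpha)$, then $E(\tilde\alpha)\le C\cE(f)$ and
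\begin{equation}\label{eq:goal}
\|f_L-\tilde f_L\|_{L_2(\Omega)}\le\sum_{\ell=1}^L\|s_\ell-\tilde s_\ell\|_{L_2(\Omega)}\le\varepsilon\,\cE(f).
\end{equation}
\end{lemma}

\begin{proof}
Since $s_\ell=(f-f_{\ell-1})-(f-f_\ell)$ and $h_{\ell-1}\le h_\ell/(c_h\mu)$, the lower bound in \eqref{eq:riesz} gives $E(\alpha)\le C\cE(f)$. Let $u=\tilde\alpha-\alpha$. By Lemma \ref{lem:contract},
\[
\|u\|_w\le\frac{2c_*\varepsilon}{\lambda_-}\bigl(E(\alpha)+\|u\|_w\bigr).
\]
If $c_*\le\lambda_-/4$, it follows that $\|u\|_w\le Cc_*\varepsilon\cE(f)$, and hence $E(\tilde\alpha)\le C\cE(f)$. By \eqref{eq:riesz}, the sum in \eqref{eq:goal} is at most $C\|u\|_w$. It remains to take $c_*$ small.
\end{proof}

\section{Thresholding}\label{sec:threshold}

Let $\chi_y^{(\ell)}=S_\ell A_\ell^{-1}e_y$, $y\in X_\ell$, be the Lagrange functions of level $\ell$. There is $\theta>0$ such that
\begin{equation}\label{eq:decay}
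|\chi_y^{(\ell)}(x)|\le Ce^{-\theta|x-y|/q_\ell},\qquad x\in\R^d;
\end{equation}
see \cite[Theorem 2.3]{DW} and \cite[Lemma 8]{LR}. Indeed, as in \cite{DMS}, the $i$th term of the series $A_\ell^{-1}=\lambda_+^{-1}\sum_i(I-A_\ell/\lambda_+)^i$ is exponentially small in $i$, and its entries vanish at distances beyond $i\delta_\ell$.

The matrix $\fX_{k\ell}=B_{k\ell}A_\ell^{-1}$ has the entries $\chi_y^{(\ell)}(x)$, $x\in X_k$, $y\in X_\ell$. Let $\tilde\fX_{k\ell}$ arise from it by setting the entries with $|x-y|\ge Tq_\ell$ to zero. The thresholded system of \cite{LR} is
\begin{equation}\label{eq:thr}
\tilde\beta^{(k)}+\sum_{\ell<k}\tilde\fX_{k\ell}\tilde\beta^{(\ell)}=\bff^{(k)},\qquad A_k\tilde\alpha^{(k)}=\tilde\beta^{(k)},\qquad1\le k\le L.
\end{equation}

\begin{theorem}\label{thm:threshold}
Let Assumptions \ref{ass:kernel} and \ref{ass:points} hold, and let $\kappa$ satisfy \eqref{eq:kappa}. There is a constant $C_3$ such that, for $\varepsilon\in(0,1]$ and $T\ge C_3(L+\log(1/\varepsilon))$, the solution of \eqref{eq:thr} satisfies \eqref{eq:goal} for every $f\in C(\overline\Omega)$.
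\end{theorem}

\begin{proof}
By \eqref{eq:decay}, the entries of $\fX_{k\ell}-\tilde\fX_{k\ell}$ are bounded by $Ce^{-\theta T/2}e^{-\theta|x-y|/(2q_\ell)}$. We sum over annuli of width $q_\ell$ and use \eqref{eq:count}. The absolute row sums are then at most $Ce^{-\theta T/2}$, and the absolute column sums are at most $Ce^{-\theta T/2}(h_\ell/h_k)^d$. Thus
\[
\|(\fX_{k\ell}-\tilde\fX_{k\ell})v\|_{X_k}\le Ce^{-\theta T/2}\|v\|_{X_\ell}.
\]
The residual has the blocks
$(\bT\tilde\alpha-\bff)^{(k)}=\sum_{\ell<k}(\fX_{k\ell}-\tilde\fX_{k\ell})A_\ell\tilde\alpha^{(\ell)}$.
Summing as in Lemma \ref{lem:contract} and applying \eqref{eq:top}, we find
\[
\|\bT\tilde\alpha-\bff\|_w\le Ce^{-\theta T/2}\|\tilde\alpha\|_w\le Ce^{-\theta T/2}(2W)^LE(\tilde\alpha).
\]
For large $C_3$, Lemma \ref{lem:residual} applies.
\end{proof}

\begin{remark}
By \eqref{eq:count}, thresholding retains $\cO(NL(1+T)^d)$ positions, which is $\cO(N\log^{d+1}N)$ for $T=\cO(L)$. The factor $L$ is absent from \cite[Lemma 25]{LR}, but it cannot be dropped. For $T>c_q$, each point of $X_L$ retains a position in each of the $L-1$ coarser blocks. Linear cost therefore calls for a different treatment of these blocks.
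\end{remark}

\section{The windowed algorithm}\label{sec:alg}

We group the levels into windows whose lengths grow rapidly towards the coarse end. All levels in a window are computed at once. The adjacent coarser window enters the right-hand side exactly, and all still coarser ones enter through a single piecewise polynomial.

Fix a non-integer $\sigma$ with
\[
\max\{\kappa,d/2\}<\sigma<2\tau-d/2.
\]
For $H\in2^{\Z}$ we partition $\R^d$ into the cubes $H(j+[0,1)^d)$, $j\in\Z^d$. On each cube, $\Pi_H$ denotes tensor product interpolation of degree $\lfloor\sigma\rfloor$ in each variable. The nodes are the affine images of a fixed tensor grid in $(0,1)^d$.

\begin{lemma}\label{lem:interp}
For $v\in\R^{X_\ell}$, $g=S_\ell v$ and $H\ge h_k$,
\[
\|g-\Pi_Hg\|_{X_k}+\|g-\Pi_Hg\|_{L_2(\Omega)}\le C(H/h_\ell)^\sigma\|v\|_{X_\ell}.
\]
\end{lemma}

\begin{proof}
On the unit cube, the $H^\sigma$-distance of a function to the polynomials of degree $\lfloor\sigma\rfloor$ is bounded by a constant times its Slobodeckij seminorm \cite[Theorem 6.1]{DS}. Since $\sigma>d/2$, the Sobolev embedding and scaling give
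\[
\sup_Q|g-\Pi_Hg|\le CH^{\sigma-d/2}|g|_{H^\sigma(Q)}
\]
on every cube $Q$ of the partition. Such a cube has volume $H^d$ and contains at most $C(H/h_k)^d$ points of $X_k$. Hence the squares of both norms are at most
\[
CH^{2\sigma}\sum_Q|g|_{H^\sigma(Q)}^2\le CH^{2\sigma}|g|_{H^\sigma(\R^d)}^2\le CH^{2\sigma}\int_{\R^d}|\omega|^{2\sigma}|\widehat g(\omega)|^2\,d\omega.
\]
Now apply \eqref{eq:bern}.
\end{proof}

Let $m\ge2$ be an integer. Put $n_0=0$, $n_1=m$ and $n_{j+1}=n_j^2$ for $j\ge1$. Let $P$ be the largest index with $n_P<L$. The windows are
\[
J_j=\{1\le\ell\le L:\ n_j\le L-\ell<n_{j+1}\},\qquad0\le j\le P.
\]
For $L\ge2$ there are at most $2+\log_2\log_2L$ of them. We abbreviate $\bT_j=\bT_{J_j}$ and $G_j=G_{J_j}$.

Fix $K\ge1$ with $\rho^K\le1/(4W)$, and let $K_j$ be the smallest power of two with $K_j\ge Kn_{j+1}$. As an approximate inverse of $\bT_j$ we take
\begin{equation}\label{eq:R}
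R_j=\lambda_+^{-1}\sum_{i=0}^{K_j-1}G_j^i=(I-G_j^{K_j})\bT_j^{-1}.
\end{equation}
Finally, for $2\le i\le P$, define $H_i\in2^{\Z}$ by $h_{L-n_{i-1}}\le H_i<2h_{L-n_{i-1}}$. Since $H_i\le H_{i+1}$, the associated partitions are nested.

\begin{definition}[Windowed algorithm]\label{def:alg}
The \emph{setup} forms the matrices $R_0,\dots,R_P$. The \emph{solve} puts $g_{P+1}=0$ and performs the following steps for $j=P,P-1,\dots,0$.
\begin{enumerate}
\item If $j\ge P-1$, put $p_j=0$. Otherwise put $p_j=p_{j+1}+\Pi_{H_{j+2}}g_{j+2}$.
\item Form $b_j=\bigl((f-g_{j+1}-p_j)|_{X_k}\bigr)_{k\in J_j}$.
\item Compute $\tilde\alpha_j=(\tilde\alpha^{(k)})_{k\in J_j}=R_jb_j$. This defines $g_j=\sum_{k\in J_j}S_k\tilde\alpha^{(k)}$.
\end{enumerate}
\end{definition}

\subsection{Error coupling}

\begin{lemma}\label{lem:algerror}
Let $m$ be so large that $\mu^{(\sigma-\kappa)(m-1)}\le1/(4W)$. Then the output of the windowed algorithm satisfies
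\[
\|\bT\tilde\alpha-\bff\|_w\le C2^{-m}E(\tilde\alpha),
\]
where $C$ does not depend on $m$.
\end{lemma}

\begin{proof}
Write $E=E(\tilde\alpha)$. By construction $p_j=\sum_{i=j+2}^P\Pi_{H_i}g_i$. For $k\in J_j$ we therefore have
\begin{equation}\label{eq:split}
(\bT\tilde\alpha-\bff)^{(k)}=(\bT_j\tilde\alpha_j-b_j)^{(k)}+\sum_{i=j+2}^P(g_i-\Pi_{H_i}g_i)|_{X_k}.
\end{equation}

We begin with the first term. Let $y_j=\bT_j^{-1}b_j$, so that $\tilde\alpha_j=(I-G_j^{K_j})y_j$. By Lemma \ref{lem:contract},
\[
\|G_j^{K_j}\|_w\le(4W)^{-n_{j+1}}\le\tfrac12.
\]
Hence $\|y_j\|_w\le2\|\tilde\alpha_j\|_w\le2(2W)^{n_{j+1}}E$ by \eqref{eq:top}, and
\[
\|\bT_j\tilde\alpha_j-b_j\|_w=\|\bT_jG_j^{K_j}y_j\|_w\le4\lambda_+2^{-n_{j+1}}E.
\]
The sum of these bounds over $j$ is at most $8\lambda_+2^{-m}E$.

For the second term fix $2\le i\le P$ and put $n=n_{i-1}\ge m$. The function $g_i-\Pi_{H_i}g_i$ occurs in \eqref{eq:split} only for levels $k$ with $L-k<n$. These levels satisfy $h_k\le H_i$. If $\ell\in J_i$, then $t=L-\ell\ge n^2$ and
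\[
\Bigl(\frac{H_i}{h_\ell}\Bigr)^{\sigma}\|\tilde\alpha^{(\ell)}\|_{X_\ell}
\le2^\sigma\Bigl(\frac{h_{L-n}}{h_\ell}\Bigr)^{\sigma-\kappa}\Bigl(\frac{h_{L-n}}{h_L}\Bigr)^{\kappa}E
\le2^\sigma\mu^{(\sigma-\kappa)(t-n)}(c_h\mu)^{-\kappa n}E.
\]
We apply Lemma \ref{lem:interp} and sum over $t\ge n^2$. The condition on $m$ gives
\begin{equation}\label{eq:far}
\|g_i-\Pi_{H_i}g_i\|_{X_k}+\|g_i-\Pi_{H_i}g_i\|_{L_2(\Omega)}
\le C\mu^{(\sigma-\kappa)n(n-1)}(c_h\mu)^{-\kappa n}E\le C(4w)^{-n}E.
\end{equation}
The weights $w^{L-k}$ with $L-k<n$ add up to at most $(2w)^n$. Thus the index $i$ contributes at most $C2^{-n_{i-1}}E$ to the norm of the residual. Summation over $i$ finishes the proof.
\end{proof}

\subsection{Computational cost}

We use the work--depth model with concurrent reads and exclusive writes \cite{J}. \emph{Work} is the total number of operations, and \emph{depth} is the number of parallel steps. Unit cost is charged for an arithmetic operation or comparison on two real numbers, for rounding to an integer or a power of two, for a memory access, and for an evaluation of $\Phi$. In particular, a sum of $n$ terms takes work $\cO(n)$ and depth $\cO(\log n)$. The input consists of the points with their levels, the numbers $h_\ell$, and the data.

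\begin{lemma}\label{lem:cost}
The setup takes work $\cO(m^{2d+2}N)$ and depth $\cO(\log^2(L+m))$. The solve takes work $\cO(m^{d+1}N)$ and depth $\cO(\log(L+m))$.
\end{lemma}

\begin{proof}
\emph{Neighbour search.} Fix a cube $D\supset\Omega$. For each $\ell$, cover $D$ by a grid of $\cO(N(\ell))$ half-open cells of side $h_\ell/(c_q\sqrt d)$. A cell contains at most one point of $X_\ell$, so all points can be entered in a table of cells simultaneously. Together with the address offsets of the $L$ tables, this takes work $\cO(N)$ and depth $\cO(\log(L+1))$.

For $r\ge1$, the points of $X_\ell$ within distance $r\delta_\ell$ of a given point are then found among $\cO(r^d)$ table entries with explicit addresses. In particular, one value of $g_j$ takes work $\cO(n_{j+1})$ and depth $\cO(\log n_{j+1})$.

\emph{Sparsity.} We say that a block lower triangular matrix on $J_j$ has \emph{range} $r$ if its entry in row $x\in X_k$ and column $y\in X_\ell$ vanishes whenever $|x-y|>r\delta_\ell$. The matrix $G_j$ has range $1$. If $z\in X_i$ with $\ell\le i\le k$, then $\delta_i\le\delta_\ell$. So $|x-z|\le r\delta_i$ and $|z-y|\le r'\delta_\ell$ imply $|x-y|\le(r+r')\delta_\ell$. Thus ranges add under multiplication.

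A matrix of range $r\ge1$ is stored with one slot for each nearby cell of each level in the window. This makes $\cO(n_{j+1}r^d)$ slots per row, and any entry can be looked up in constant time. By \eqref{eq:geom}, the number of rows is $\cO(\mu^{dn_j}N)$. Each entry of a product is a sum over the slots of one row of the first factor. A product of two such matrices therefore takes work $\cO(\mu^{dn_j}Nn_{j+1}^2r^{2d})$ and depth $\cO(\log(n_{j+1}r))$.

\emph{Setup.} Starting from $Y_0=G_j$ and $Z_0=I$, compute
\[
Y_{i+1}=Y_i^2,\qquad Z_{i+1}=Z_i+Y_iZ_i.
\]
Then $Y_i=G_j^{2^i}$ and $Z_i=\sum_{l<2^i}G_j^l$, and both have range $2^i$. After $\log_2K_j$ steps we have $\lambda_+R_j$. The costs of the steps grow geometrically, and $K_j<2Kn_{j+1}$. Hence $R_j$ is formed with work $\cO(\mu^{dn_j}n_{j+1}^{2d+2}N)$ and depth $\cO(\log^2n_{j+1})$. The total work is at most
\[
CN\Bigl(m^{2d+2}+\sum_{n\ge1}\mu^{dn}n^{4d+4}\Bigr)=\cO(m^{2d+2}N).
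\]
The numbers $\log n_{j+1}$ double with $j$, and $n_{P+1}\le\max\{m,L^2\}$. So the total depth is $\cO(\log^2(L+m))$.

\emph{Solve.} We store $p_j$ by its nodal values on the cubes of side $H_{j+2}$ that meet $D$. There are $\cO(\mu^{dn_{j+1}}N)$ of them. Since the partitions are nested, $p_{j+1}$ is a polynomial on each such cube and is transferred exactly, at constant cost per cube. Steps 1, 2 and 3 thus take work
\[
\cO(\mu^{dn_{j+1}}n_{j+3}N),\qquad\cO(\mu^{dn_j}n_{j+2}N),\qquad\cO(\mu^{dn_j}n_{j+1}^{d+1}N),
\]
respectively. For $j=0$ these add up to $\cO((\mu^{dm}m^4+m^2+m^{d+1})N)=\cO(m^{d+1}N)$. Their sum over $j\ge1$ is at most $CN\sum_{n\ge1}\mu^{dn}n^{2d+2}=\cO(N)$.

Each window is solved once and evaluated in at most two later steps, each time with depth $\cO(\log n_{j+1})$. The total depth is $\cO(\sum_{j\le P}\log n_{j+1})=\cO(\log(L+m))$.
\end{proof}

We can now state the main result.

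\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:kernel} and \ref{ass:points} hold, and let $0\le\kappa<2\tau-d/2$. There is a constant $C_4$ such that, for every $L$, every $\varepsilon\in(0,1]$ and $m=\lceil C_4\log(2/\varepsilon)\rceil$, the windowed algorithm computes coefficients with
\[
\sum_{\ell=1}^L\|s_\ell-\tilde s_\ell\|_{L_2(\Omega)}\le\varepsilon\max_{0\le\ell\le L}\Bigl(\frac{h_L}{h_\ell}\Bigr)^\kappa\|f-f_\ell\|_{L_2(\Omega)}
\qquad\text{for all }f\in C(\overline\Omega).
\]
Its setup does not depend on $f$ and takes work $\cO(N\log^{2d+2}(2/\varepsilon))$ and depth $\cO(\log^2(L+m))$. Each solve takes work $\cO(N\log^{d+1}(2/\varepsilon))$ and depth $\cO(\log(L+m))$.
\end{theorem}

\begin{proof}
For large $C_4$ we have $m\ge2$, the hypothesis of Lemma \ref{lem:algerror} holds, and its bound is at most $c_*\varepsilon E(\tilde\alpha)$. Lemma \ref{lem:residual} gives the error estimate, and Lemma \ref{lem:cost} gives the cost.
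\end{proof}

\begin{corollary}\label{cor:main}
Under the additional hypotheses of Theorem \ref{thm:W}, fix $\varepsilon\in(0,1]$ and take $\kappa=\tau$. Then
\[
\|f-\tilde f_L\|_{L_2(\Omega)}\le(1+\varepsilon)\,C_2(C_1\mu^\tau)^L\|f\|_{H^\tau(\Omega)},\qquad f\in H^\tau(\Omega).
\]
All coefficients of $\tilde f_L$ are obtained with work $\cO(N)$ and depth $\cO((\log\log N)^2)$. After the setup, the depth is $\cO(\log\log N)$. The implied constants depend on $\varepsilon$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:main} with Theorem \ref{thm:W}, \eqref{eq:EW} and \eqref{eq:geom}.
\end{proof}

\begin{remark}
The algorithm also speeds up evaluation. One value of $\hat f=g_0+g_1+p_0$ costs $\cO(m^2)$ operations, regardless of $L$. Since $\tilde f_L-\hat f=\sum_{i\ge2}(g_i-\Pi_{H_i}g_i)$, estimate \eqref{eq:far} and Lemma \ref{lem:residual} give $\|\tilde f_L-\hat f\|_{L_2(\Omega)}\le C\varepsilon\cE(f)$.
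\end{remark}

\section{Lower bounds}\label{sec:lower}

The work in Corollary \ref{cor:main} is proportional to the number of coefficients and so has optimal order. We now turn to the depth of the solve and to the thresholding radius.

\begin{assumption}\label{ass:grid}
Let $\Omega=(0,1)^d$, let $b\ge2$ be an even integer, and let $X_\ell=\Omega\cap b^{-\ell}(\Z+\frac12)^d$. Put $a=\nu\sqrt d/2$, so that $\delta_\ell=ab^{-\ell}$. We assume that $\Phi(j/a)\ne0$ for some $j\in\Z^d\setminus\{0\}$.
\end{assumption}

Here $q_\ell=b^{-\ell}/2$, and Assumption \ref{ass:points} holds with $\mu=1/b$. For a Wendland function the last condition just says that $a>1$. If $\nu=b/\sqrt d$ and $b$ is large, then Theorem \ref{thm:W} applies with $\gamma=1/\sqrt d$ and $C_1\mu^\tau<1$. The setting thus includes cases in which Theorems \ref{thm:threshold} and \ref{thm:main} deliver the accuracy demanded below.

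We fix $C_0>0$ and $\vartheta\in(0,1)$, and constants may now depend on them. Let $\varphi(j)=\Phi(j/a)$ for $j\in\Z^d$, and let $\bar a=\lceil a\rceil$. For integers $R\ge\bar a$ define the shells
\[
\Sigma_R=\{j\in\Z^d:R-\bar a<|j|_\infty\le R+\bar a\}.
\]

\begin{lemma}\label{lem:shell}
There is $\zeta\in\mathbf{C}^d$ such that, for all $u:\Z^d\to\R$ and all integers $R\ge\bar a$,
\[
\Bigl|\sum_{|j|_\infty\le R}e^{-i\zeta\cdot j}(\varphi*u)(j)\Bigr|\le Ce^{CR}\sum_{j\in\Sigma_R}|u(j)|.
\]
\end{lemma}

\begin{proof}
Choose $k\in\Z^d$ such that $j\mapsto k\cdot j$ is injective on the support of $\varphi$. The Laurent polynomial $\sum_j\varphi(j)z^{k\cdot j}$ has at least two terms, and hence a root $z\ne0$. So there is $\zeta$ with $\sum_j\varphi(j)e^{-i\zeta\cdot j}=0$.

On the left side of the claim, $u(n)$ has the coefficient $\sum_{|j|_\infty\le R}e^{-i\zeta\cdot j}\varphi(j-n)$. For $|n|_\infty\le R-\bar a$ it vanishes by the choice of $\zeta$. For $|n|_\infty>R+\bar a$ all its terms vanish. In the remaining cases it is bounded by $Ce^{CR}$.
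\end{proof}

Both lower bounds use the following objects. Let $L$ be large, and let $\ell$ be the smallest level with $b^\ell\ge L$. Then $b^\ell<bL$ and $3\ell\le L$. Put
\[
x_z=\tfrac12(1+b^{-\ell})(1,\dots,1)+b^{-\ell}z,\qquad z\in\R^d.
\]
If $|z|_\infty\le L/2-1$, then $x_z\in\Omega$, and $x_z\in X_\ell$ when $z\in\Z^d$. Let $v(j)$ be the entry of $A_\ell^{-1}e_{x_0}$ at $x_j$, and let $v(j)=0$ if $x_j\notin X_\ell$. Then
\begin{equation}\label{eq:fund}
(\varphi*v)(j)=\delta_{j0}\qquad\text{for }|j|_\infty\le L/2-1.
\end{equation}

Because $b$ is even, the sets $X_1,\dots,X_k$ are pairwise disjoint and contained in $\frac12b^{-k}\Z^d$. Fix $\eta\in C_c^\infty(B_{1/4}(0))$ with $\eta(0)=1$. We call $\eta(b^k(\cdot-y))$, for $y\in X_1\cup\dots\cup X_k$, a \emph{bump of scale} $k$. Bumps of the same scale have disjoint supports, and their $H^\tau$-norms are at most $Cb^{k\tau}$.

A \emph{circuit} is a directed acyclic graph whose inputs are the data and whose gates are arbitrary real functions of at most two earlier nodes. Its depth is the length of its longest path. The solve in Definition \ref{def:alg} is a circuit of depth $\cO(\log(L+m))$, since its addresses and weights do not depend on $f$.

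\begin{theorem}\label{thm:lowdepth}
Let Assumptions \ref{ass:kernel} and \ref{ass:grid} hold. Suppose that a circuit computes coefficients $\tilde\alpha$ with
\[
\sum_{k=1}^L\|s_k-\tilde s_k\|_{L_2(\Omega)}\le C_0\vartheta^L\|f\|_{H^\tau(\Omega)}\qquad\text{for all }f\in C^\infty(\overline\Omega).
\]
Then its depth is at least $\log_2L-C$, and hence at least $\log_2\log N-C$.
\end{theorem}

\begin{proof}
We may assume that $L$ is large. If the depth is $\Delta$, the output $\tilde\alpha^{(\ell)}_{x_0}$ depends on at most $n=2^\Delta$ inputs. By the hypothesis and \eqref{eq:riesz}, this output is zero for $f=0$.

Let $f$ be the bump of scale $\ell$ centred at $x_j\in X_\ell$. It vanishes on all coarser sets, so $\alpha^{(\ell)}=A_\ell^{-1}e_{x_j}$. By the symmetry of $A_\ell$, we get $\alpha^{(\ell)}_{x_0}=v(j)$. For all but at most $n$ exceptional indices $j$, the bump vanishes at the inputs on which the output depends, and then $\tilde\alpha^{(\ell)}_{x_0}=0$. For these $j$, the hypothesis and \eqref{eq:riesz} give
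\[
|v(j)|\le Ch_\ell^{-d/2}b^{\ell\tau}\vartheta^L\le CL^C\vartheta^L.
\]

The $n+1$ shells $\Sigma_R$ with $R=\bar a,3\bar a,\dots,(2n+1)\bar a$ are disjoint. One of them contains no exceptional index. For this $R$, either $R>L/2-1$, or \eqref{eq:fund} and Lemma \ref{lem:shell} yield $1\le Ce^{CR}L^C\vartheta^L$. In both cases $R\ge cL$, and so $n\ge cL$. Finally, $N\le2b^{dL}$.
\end{proof}

For the thresholding radius we need the kernel to be less smooth at the origin than elsewhere:
\begin{equation}\label{eq:sing}
\Phi\in C^p(\R^d\setminus\{0\})\quad\text{and}\quad\Phi\notin C^p(\R^d)\qquad\text{for some integer }p\ge1.
\end{equation}
The $C^2$ Wendland function $\phi(r)=(1-r)_+^4(4r+1)$ used in \cite{LR} satisfies Assumption \ref{ass:kernel} for $d\in\{2,3\}$; see \cite[Theorem 10.35]{W05}. It satisfies \eqref{eq:sing} with $p=3$, since $\phi$ is $C^3$ at $r=1$ and equals $1-10r^2+20r^3-15r^4+4r^5$ on $[0,1]$.

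\begin{theorem}\label{thm:lowT}
Let Assumptions \ref{ass:kernel} and \ref{ass:grid} and condition \eqref{eq:sing} hold. There are $c>0$ and $L_0$ with the following property. If $L\ge L_0$ and the solution of the thresholded system \eqref{eq:thr} satisfies
\[
\|f-\tilde f_L\|_{L_2(\Omega)}\le C_0\vartheta^L\|f\|_{H^\tau(\Omega)}\qquad\text{for all }f\in C^\infty(\overline\Omega),
\]
then $T\ge cL$.
\end{theorem}

\begin{proof}
We may assume that $T\le L/4$. Let $\chi=\chi_{x_0}^{(\ell)}$ and $U=\Omega\setminus B_{(2T+3)q_\ell}(x_0)$. We first show that the hypothesis forces $\chi$ to be small on $U$.

Let $f$ be the linear combination of bumps of scale $3\ell$ with
\[
\bff^{(k)}=0\quad(k<\ell),\qquad\bff^{(\ell)}=e_{x_0},\qquad\bff^{(k)}=\tilde\fX_{k\ell}e_{x_0}\quad(\ell<k\le3\ell).
\]
By \eqref{eq:decay} these values are uniformly bounded. Hence $\|f\|_{L_\infty}\le C$ and $\|f\|_{H^\tau(\Omega)}\le CL^C$. The support of $f$ lies within distance $(T+1)q_\ell$ of $x_0$.

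From \eqref{eq:thr} we get $\tilde\beta^{(\ell)}=e_{x_0}$, and $\tilde\beta^{(k)}=0$ for all other $k\le3\ell$. For $k>3\ell$, induction shows that $\tilde\beta^{(k)}$ is supported within distance
\[
(T+1)q_\ell+T\sum_{3\ell<i<k}q_i\le(2T+1)q_\ell
\]
of $x_0$. By \eqref{eq:count} and \eqref{eq:decay}, the absolute row sums of all $\tilde\fX_{ki}$ are uniformly bounded. The same induction therefore gives $|\tilde\beta^{(k)}|_\infty\le C^k$.

Every point of $U$ has distance at least $2q_\ell$ from these supports. Since $\tilde s_k=\sum_y\tilde\beta^{(k)}_y\chi^{(k)}_y$ and $b^{2\ell}\ge L^2$, estimate \eqref{eq:decay} implies
\[
\sum_{k>3\ell}\|\tilde s_k\|_{L_\infty(U)}\le\sum_{k>3\ell}C^ke^{-\theta b^{k-\ell}}
\le\sum_{t>2\ell}C^{2t}e^{-\theta b^t}\le Ce^{-\theta L^2/2}.
\]
On $U$ we have $f=0$ and $\tilde f_L=\chi+\sum_{k>3\ell}\tilde s_k$. The hypothesis now gives
\begin{equation}\label{eq:tail}
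\|\chi\|_{L_1(U)}\le\|\chi\|_{L_2(U)}\le CL^C\vartheta^L.
\end{equation}

Next we bound this norm from below. For $y\in[0,1]^d$ and $j\in\Z^d$ put $\varphi_y(j)=\Phi((j+y)/a)$ and $u_y(j)=\chi(x_{j+y})$. Then $u_y=\varphi_y*v$, and $\varphi_y$ is supported in $|j|_\infty\le\bar a+1$.

Take $R=\lceil T\rceil+\bar a+3$. For large $L$ we have $R+\bar a+1\le L/2-1$. By \eqref{eq:fund},
\[
(\varphi*u_y)(j)=\bigl(\varphi_y*(\varphi*v)\bigr)(j)=\varphi_y(j)\qquad\text{for }|j|_\infty\le R.
\]
Moreover, $x_{j+y}\in U$ for all $j\in\Sigma_R$. Define
\[
\psi(y)=\sum_{j\in\Z^d}e^{-i\zeta\cdot j}\,\Phi\bigl((j+y)/a\bigr),\qquad y\in\R^d.
\]
We apply Lemma \ref{lem:shell} to $u_y$, integrate over $y$ and insert \eqref{eq:tail}. This yields
\[
\int_{[0,1]^d}|\psi(y)|\,dy\le Ce^{CR}b^{\ell d}\|\chi\|_{L_1(U)}\le Ce^{CR}L^C\vartheta^L.
\]

By \eqref{eq:sing}, all terms of $\psi$ are $C^p$ near $y=0$ except the one with $j=0$, which is not. Thus $\psi\not\equiv0$. Since $\psi$ is continuous and $\psi(y+n)=e^{i\zeta\cdot n}\psi(y)$ for $n\in\Z^d$, the integral on the left is positive. It does not depend on $L$. It follows that $R\ge cL$, and hence $T\ge cL$ with a smaller $c$, for all large $L$.
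\end{proof}

We do not know whether the depth of the setup can also be reduced to $\cO(\log\log N)$.

\end{document}
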